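# A Near-Linear and Output-Sensitive FPTAS for Multiobjective Shortest Paths with Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-source multiobjective shortest paths in a digraph with $n$ nodes, $m$ edges and a fixed number $d\ge2$ of objectives, whose edge costs are integers in $[0,W]$. We give a deterministic FPTAS that computes, for every node, a Pareto set that is exact in one objective and $(1+\varepsilon)$-approximate in the others. With unit-cost real arithmetic, it runs in time $m\,\varepsilon^{-(d-1)}\log^{O(d)}(nW)$. This replaces the factor $n^d$ in the bound of Tsaggouris and Zaroliagis by a polylogarithm of $nW$. It also lowers the exponent of $1/\varepsilon$ from $4d+1$, in a recent near-linear algorithm for the constrained problem, to $d-1$, which is best possible. We then give an output-sensitive version, whose running time depends on the sizes of the smallest approximate Pareto sets at a polylogarithmically finer accuracy, and otherwise only on an arbitrarily small fixed power of $1/\varepsilon$. Faster schemes follow for multiple constrained (optimal) paths and non-additive shortest paths.

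## 1 Introduction

In the multiobjective shortest path problem (MOSP), each edge of a digraph carries $d$ costs, and one asks for the trade-off among them over all paths from a source. The exact trade-off, the *Pareto set*, may be exponentially large. For fixed $d$, however, polynomially many paths match all others within a factor $1+\varepsilon$ [11], and this remains true if one objective must be matched exactly [8, 12]. We call such a set an $\varepsilon$*-cover*.

A cover may need $\varepsilon^{-(d-1)}$ paths. An algorithm that sends one cover along every edge would therefore take about $m\,\varepsilon^{-(d-1)}$ steps in the worst case, and far fewer when the covers are small. This paper asks how close one can come to these two bounds.

Throughout, $d$ is fixed, costs are integers in $[0,W]$, and $\tilde O$ hides factors polylogarithmic in $nW$.

### 1.1 Multiobjective Shortest Paths

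Tsaggouris and Zaroliagis [12] compute $\varepsilon$-covers for all nodes in time $O(n^dm(\log(nC)/\varepsilon)^{d-1})$, where $C$ bounds the aspect ratio of the approximated costs. Their algorithm extends sets of labels along edges and merges them. Every merge introduces an error, so the labels must be kept at accuracy $\varepsilon/n$. Breugem, Dollevoet and van den Heuvel [6] combine this scheme with exact dominance tests.

Faster algorithms have come from the constrained problem, in which one vector of bounds is given. For $d=2$, Bernstein [5] obtained almost-linear time in undirected graphs, and Ashvinkumar, Bernstein and Karczmarz [3] broke the $mn$ barrier in digraphs. The closest work to ours is by Ashvinkumar [2]. He gives a deterministic $\tilde O(m/\varepsilon^9)$ algorithm for $d=2$ and states the extension $\tilde O(m/\varepsilon^{4d+1})$ for fixed $d$, with all objectives approximated. The exponent is not optimized there. However, the method measures each objective by a Poisson clock, and each clock needs about $\varepsilon^{-2}$ ticks.

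Output-sensitive bounds are known in terms of the *exact* Pareto sets (see, e.g., [10]). For $d=2$ and a single target, a number of constrained-path computations linear in the size of the smallest approximate Pareto set suffices [7, 13].

We prove two results (Section 3); Table 1 compares them with earlier bounds. Let $\mathrm{OPT}_\varepsilon(v)$ be the size of a smallest $\varepsilon$-cover for node $v$, let $\deg v$ be its out-degree, and put
$$\mathcal N_\varepsilon=\sum_v(1+\deg v)\,\mathrm{OPT}_\varepsilon(v).$$

- Covers for all nodes can be computed in time $\tilde O(m\,\varepsilon^{-(d-1)})$ (Theorem 1). On sparse graphs, the output can be this large up to the hidden factor.
- For every fixed $\eta>0$, they can be computed in time $\tilde O(\varepsilon^{-\eta}\mathcal N_{\varepsilon/\lambda})$, where $\lambda$ is polylogarithmic in $nW$. For $d=2$ the time is $\tilde O(\mathcal N_\varepsilon)$ (Theorem 2).

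| | Output | One exact objective | Time |
|---|---|---|---|
| [12] | covers | yes | $O(n^dm(\log(nC)/\varepsilon)^{d-1})$ |
| [2] | paths for one vector of bounds | no | $\tilde O(m\,\varepsilon^{-(4d+1)})$ |
| Theorem 1 | covers | yes | $\tilde O(m\,\varepsilon^{-(d-1)})$ |
| Theorem 2 | covers | yes | $\tilde O(\varepsilon^{-\eta}\mathcal N_{\varepsilon/\lambda})$ |
| Theorem 2, $d=2$ | covers | yes | $\tilde O(\mathcal N_\varepsilon)$ |

*Table 1: Deterministic single-source algorithms for general digraphs.*

The bound of [12] holds for real costs and does not depend on the range of the exact objective. Ours need integer costs, and the hidden power of $\log(nW)$ grows with $d$. Hence [12] may remain faster when $\log W$ is polynomial in $n$.

Our main tool is a merge operation whose errors do not build up. We replace a set of labels by a hierarchy of smoothed functions, of logarithmic depth. Each level blurs the costs slightly, but a merge returns a hierarchy of the *same* depth. The total blur therefore does not grow with the number of merges.

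The extend-and-merge pattern comes from [12]. To handle cycles we use the Poisson-clock form of Dijkstra's algorithm from [2], but only inside one grid cell and with logarithmically many ticks. Trimming without accumulated error was achieved for Subset Sum, by a different one-dimensional argument, by Kellerer et al. [9].

### 1.2 Applications

**Multiple Constrained (Optimal) Paths.** Here one cost is minimized, or bounded, subject to bounds on the other $d-1$. In Section 4.1 we solve both versions in time $\tilde O(m\,\varepsilon^{-(d-1)})$, exceeding those $d-1$ bounds by a factor of at most $1+\varepsilon$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $d-1$ cannot be lowered, even for a single target.

**Non-Additive Shortest Paths.** Here a non-decreasing function of the $d$ costs is minimized. For the functions considered in [12], Section 4.2 again replaces the factor $n^d$ in the running time by a polylogarithm.

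## 2 Preliminaries

Let $G=(V,E)$ have $n\ge2$ nodes, all reachable from the source $s$. Parallel edges are allowed, and $W\ge1$. Put $k=d-1$. For a walk $p$, let $\mathbf c(p)=(c_1(p),\dots,c_k(p))$ be its first $k$ costs and $c_d(p)$ its last cost. Paths are simple. Operations and inequalities on vectors are coordinatewise, and a scalar stands for the constant vector. The $i$-th unit vector is $\mathbf u_i$.

For $\boldsymbol\varepsilon\in(0,1]^k$, an $\boldsymbol\varepsilon$*-cover* for $v$ is a set of $s$-$v$ walks that contains, for every $s$-$v$ path $p$, a walk $q$ with
$$\mathbf c(q)\le(1+\boldsymbol\varepsilon)\mathbf c(p)\quad\text{and}\quad c_d(q)\le c_d(p).$$
Deleting cycles raises no cost, so a cover also serves every walk $p$, and its members can be turned into paths. A walk is output as its cost vector together with a pointer from which its edges can be listed.

We may assume that each $1/\varepsilon_j$ is an integer at most $nW$. Rounding changes $\varepsilon_j$ by a factor of at most 2, and accuracy $1/(nW)$ is already exact. As in [2, 12], real arithmetic, here including $\exp$, has unit cost. We round to integers only rationals of $\tilde O(1)$ bits.

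**Rewards.** The *reward* of a walk is $\rho(p)=\exp(-c_d(p)/(nW))$. It is multiplicative along walks and at least $\exp(-1)$ on paths. Let $\gamma=1/(6nW)$. By integrality, for every path $p$ and walk $q$,
$$\rho(q)>\rho(p)-\gamma\quad\Longrightarrow\quad\rho(q)\ge\rho(p).\tag{1}$$

**Parameters.** Let $D\ge7$ be the least integer with $100k^2n^2(D+1)^{k+1}2^{-D}\le\gamma$, so that $D=O(\log(nW))$. Put
$$\xi=k2^{-D},\quad \beta=10kD\xi,\quad L=4D,\quad R=(2D+1)L,\quad H=4D+8.$$
Let $I=\{0,\dots,D\}^k$ and $\mathbf D=(D,\dots,D)$.

**Kernels.** For $\mathbf i\in\mathbb N^k$ and $t\in\mathbb R_{\ge0}^k$, let
$$P_{\mathbf i}(t)=\prod_{j=1}^k \exp(-t_j)\,t_j^{i_j}/i_j!,$$
and let $P_{\mathbf i}(t)=0$ for $t\not\ge0$. As a function of $\mathbf i$, this is a Poisson distribution. As a function of $t$, it is the density of a random vector $\Gamma_{\mathbf i}$ with independent coordinates, the $j$-th being a sum of $i_j+1$ independent unit exponentials. We need three facts.

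**(P1)** For $t,t'\ge0$, we have $P_{\mathbf j}(t+t')=\sum_{\mathbf i\le\mathbf j}P_{\mathbf j-\mathbf i}(t)P_{\mathbf i}(t')$.

**(P2)** For $\mathbf i\in I$, we have $\Pr[\Gamma_{\mathbf i}\notin[0,L-2)^k]\le\xi$. Also, $\Pr[\Gamma_{\mathbf D}\not\ge2]\le\xi$.

**(P3)** If $\mathbf i\in I$ and $t,t'\in[1,2]^k$ satisfy $\|t-t'\|_\infty\le1/(8kD)$, then $P_{\mathbf i}(t)\le\exp(1/8)P_{\mathbf i}(t')$.

Fact (P1) is the binomial theorem. For (P2), consider one coordinate. Its exponential moment at $1/2$ bounds the upper tail by $2^{D+1}\exp(1-2D)\le2^{-D}$, and the lower tail is at most $2^{D+1}/(D+1)!\le2^{-D}$. Fact (P3) follows from $|\partial_j\ln P_{\mathbf i}(t)|=|i_j/t_j-1|\le D$.

For a function $X:\mathbb R^k\to[0,1]$, define its *moments* and its *smoothing* by
$$\mu_{\mathbf i}(X,b)=\mathbb E\,X(b+\Gamma_{\mathbf i}),\qquad TX(y)=\mu_{\mathbf D}(X,y).$$
For $y\le b$, put
$$T_bX(y)=\sum_{\mathbf i\in I}P_{\mathbf D-\mathbf i}(b-y)\,\mu_{\mathbf i}(X,b).$$
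By (P1), this equals $\int_{z\ge b}P_{\mathbf D}(z-y)X(z)\,dz$. Hence (P2) gives
$$TX(y)-\xi\le T_bX(y)\le TX(y)\qquad\text{if }0\le b-y\le2.\tag{2}$$

## 3 Single-Source Multiobjective Shortest Paths

We work with an additive version of the problem. Let $0<\mathbf g\le\mathbf B$ be $k$-vectors. A $(\mathbf B,\mathbf g)$*-cover* gives each node $v$ a set $A_v$ of $s$-$v$ walks with the following property: for every $s$-$v$ walk $p$ with $\mathbf c(p)\le\mathbf B$, some $q\in A_v$ has $\mathbf c(q)\le\mathbf c(p)+\mathbf g$ and $\rho(q)\ge\rho(p)$. It suffices to check this for paths $p$.

Given $\mathbf B$ and $\mathbf g$, put
$$\mathbf f=\mathbf g/H,\qquad \boldsymbol\sigma=\mathbf f/(R+kL),\qquad x(p)=\mathbf c(p)/\boldsymbol\sigma.$$
The *cells* are the vectors $b\in\mathbb N^k$ with $b\le\lceil\mathbf B/\boldsymbol\sigma\rceil$. A walk $p$ from $s$ with $\mathbf c(p)\le \mathbf B$ *lies in* cell $\lceil x(p)\rceil$. Every cell satisfies $\boldsymbol\sigma b+\mathbf f\le2\mathbf B$.

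### 3.1 Summaries

Informally, a summary at $v$ estimates the reward of the best $s$-$v$ walk as a function of the scaled budget $y$.

A *summary of level $h$ at $v$*, for $0\le h\le D$, is a finite and possibly empty set of *pieces*. A piece has a half-open box $Q$ with lower corner $z$, a function $Q\to[0,1]$, and a *witness* $\omega$. The witness is an $s$-$v$ walk or a null value, which has reward $0$ and satisfies every cost bound. The boxes are disjoint. We identify a summary with the function that its pieces define, taken to be zero elsewhere.

At level $0$ there is at most one piece. Its box is an orthant and its function is constant. At level $h\ge1$, the function of a piece has the form $y\mapsto\sum_{\mathbf i\in I}\nu_{\mathbf i}P_{\mathbf i}(a-y)$. Such a piece also points to a *child* $Y$, which is a summary of level $h-1$ at $v$. Every piece satisfies two invariants.

**(S1)** If $h\ge1$, its function is at most $TY$ on $Q$.

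**(S2)** Its function is at most $\rho(\omega)+h\xi$ on $Q$, and $x(\omega)\le z+2hL$.

Let $\omega(X,b)$ be a witness of largest reward among the pieces of $X$ with $z\le b+L$, or null if there is no such piece. By (S2) and (P2), for all $\mathbf i\in I$,
$$x(\omega(X,b))\le b+(2h+1)L,\qquad \rho(\omega(X,b))\ge\mu_{\mathbf i}(X,b)-(h+1)\xi.\tag{3}$$

We use three elementary operations.

- *Cutting.* Let $Y$ have level $h-1$, let $a\in\mathbb Z^k$, and let $Q\subseteq[a,a+1)$ be a box. The piece *cut from $Y$ on $Q$* has function $T_{a+2}Y$, child $Y$ and witness $\omega(Y,a+2)$. By (2) and (3), it satisfies (S1) and (S2) at level $h$.
- *Extension.* For $X$ at $u$ and an edge $e=(u,v)$, the summary $X\cdot e$ at $v$ has function $\rho(e)X(y-x(e))$. The edge is appended to all witnesses, and all children are extended in the same way.
- *Delay* by a vector $t\ge0$. The function becomes $X(y-t)$, the witnesses are kept, and all children are delayed.

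Extension and delay preserve both invariants. Restricting the integral below to $y\ge b$ and using (P1), we get
$$\mu_{\mathbf j}(X\cdot e,b)=\rho(e)\!\int\! P_{\mathbf j}(y-b+x(e))X(y)\,dy\ \ge\ \rho(e)\sum_{\mathbf i\le\mathbf j}P_{\mathbf j-\mathbf i}(x(e))\,\mu_{\mathbf i}(X,b).\tag{4}$$

Every summary that we build has at most $(8kD^2L)^k=\tilde O(1)$ pieces. Descendants are shared and are transformed lazily. A child pointer stores a pending translation, reward factor and edge sequence. When the child is read, these are applied to a copy of its pieces and passed on to the pointers in that copy. Edge sequences are concatenated in constant time, by creating a record that points to both parts. Thus extending, delaying or reading a summary takes $\tilde O(1)$ time.

Computing a moment also takes $\tilde O(1)$ time. At level $0$ it is given by Gamma tail probabilities, which are finite sums. At higher levels we integrate products $P_{\mathbf i}(y-b)P_{\mathbf i'}(a-y)$ over boxes, and such a product is a polynomial in $y$ on its support.

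The merge operation is shown in Figure 1. Its input is a set $\mathcal X$ of level-$h$ summaries at one node, and a cube $\Omega=[b,b+l)$ with $b$ and $l$ integral and $l\le(D-h+1)L$.

> **Merge**$(h,\mathcal X,\Omega)$
>
> 1. If $h=0$, return the empty summary.
> 2. Let $\mathcal Y$ be the set of children of the members of $\mathcal X$.
> 3. For each integral unit cube $[a,a+1)\subseteq\Omega$ and each $\mathbf i\in I$, select a member of $\mathcal Y$, if there is one, maximizing $\mu_{\mathbf i}(\cdot,a+2)$. Let $\mathcal S$ be the selected set.
> 4. Let $Z'=$ Merge$(h-1,\mathcal S,[b,b+l+L))$.
> 5. Divide each such unit cube $[a,a+1)$ into cubes $Q$ of side $1/(8kD)$. For each $Q$, choose $Y_Q\in\mathcal Y\cup\{Z'\}$ maximizing $T_{a+2}Y_Q$ at the lower corner of $Q$.
> 6. Return the summary $Z$ whose pieces are cut from $Y_Q$ on $Q$, for all $Q$.

*Figure 1: Merging summaries.*

The summary $Z'$ serves as a common reference. Its gap to every candidate is nearly constant, in relative terms, on each small cube. Choosing by a single point therefore loses only a fraction of the error of $Z'$.

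**Lemma 1** *Merge takes $\tilde O(1+|\mathcal X|)$ time. Its output satisfies $Z\ge X-3^{-h}-2\xi$ on $\Omega$ for all $X\in\mathcal X$.*

*Proof.* The recursive calls form a chain of length $h\le D$. Each receives at most $(DL)^k|I|$ summaries, whatever the size of $\mathcal X$. This gives the time bound.

We prove the inequality by induction on $h$; the case $h=0$ is trivial. Put $\alpha=3^{1-h}+3\xi$ and fix a unit cube $[a,a+1)\subseteq\Omega$. By (P2), the point $a+2+\Gamma_{\mathbf i}$ lies in $[b,b+l+L)$ with probability at least $1-\xi$. The induction hypothesis thus gives, for all $Y\in\mathcal S$ and $\mathbf i\in I$,
$$\mu_{\mathbf i}(Z',a+2)+\alpha-\mu_{\mathbf i}(Y,a+2)\ge0.$$
By Step 3, the same holds for all $Y\in\mathcal Y\cup\{Z'\}$. For these $Y$ define
$$G_Y(y)=\sum_{\mathbf i\in I}P_{\mathbf D-\mathbf i}(a+2-y)\big[\mu_{\mathbf i}(Z',a+2)+\alpha-\mu_{\mathbf i}(Y,a+2)\big].$$

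Let $Q\subseteq[a,a+1)$ be a small cube with lower corner $z$. All coefficients of $G_Y$ are non-negative, so by (P3) it varies by a factor of at most $\exp(1/8)$ on $Q$. The choice in Step 5 minimizes $G_Y(z)$. In particular, $G_{Y_Q}(z)\le G_{Z'}(z)\le\alpha$. Hence, for $y\in Q$ and $Y\in\mathcal Y$,
$$
\begin{aligned}
T_{a+2}Y(y)-Z(y)&=G_{Y_Q}(y)-G_Y(y)\\
&\le \exp(1/8)\,G_{Y_Q}(z)-\exp(-1/8)\,G_Y(z)\\
&\le\big(\exp(1/8)-\exp(-1/8)\big)\,G_{Y_Q}(z)\ \le\ \alpha/3.
\end{aligned}
$$
For $X\in\mathcal X$, either $X(y)=0$, or (S1) gives $X(y)\le TY(y)$ for some $Y\in\mathcal Y$. By (2), $X(y)\le Z(y)+\alpha/3+\xi=Z(y)+3^{-h}+2\xi$. ∎

The graph algorithm uses merging only in the following form.

**Lemma 2** *Given a set $\mathcal X$ of level-$D$ summaries at a node and a cell $b$, we can compute in $\tilde O(1+|\mathcal X|)$ time a level-$D$ summary $Z=\mathrm{Combine}(\mathcal X,b)$ such that*
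$$\mu_{\mathbf j}(Z,b)\ge\mu_{\mathbf i}(X,b)-\beta\qquad\text{for all }X\in\mathcal X\text{ and all }\mathbf i\le\mathbf j\text{ in }I.$$

*Proof.* All merges below are on $\Omega=[b,b+L)$. Start with $Z=$ Merge$(D,\mathcal X,\Omega)$. For each coordinate $j$ and each integer $r$ with $-D\le r\le\log_2L$, replace $Z$ by the merge of $Z$ and its delay by $2^r\mathbf u_j$. There are at most $2kD+1$ merges, and each loses at most $3\xi$. By binary expansion,
$$Z(y+t)\ge X(y)-3(2kD+1)\xi$$
whenever $t\in2^{-D}\mathbb N^k$ and $y,y+t\in\Omega$.

Write $\Gamma_{\mathbf j}=\Gamma_{\mathbf i}+\Delta$ with $\Delta\ge0$ independent of $\Gamma_{\mathbf i}$, and round $\Delta$ down to $\Delta'\in2^{-D}\mathbb N^k$. Each coordinate of $\Gamma_{\mathbf i}$ has a unimodal density bounded by $1$. So $\Gamma_{\mathbf i}+\Delta'$ is within total variation distance $k2^{-D}=\xi$ of $\Gamma_{\mathbf j}$. By (P2), both $b+\Gamma_{\mathbf i}$ and $b+\Gamma_{\mathbf i}+\Delta'$ lie in $\Omega$ with probability at least $1-\xi$. Taking expectations, the total loss is at most $(6kD+5)\xi\le\beta$. ∎

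Finally, we need a summary at the source. Let $S_0$ equal $1$ on $[0,\infty)^k$, with the empty walk as witness. For $1\le h\le D$, let $S_h$ consist of the pieces cut from $S_{h-1}$ on the unit cubes of $[0,(D-h+1)L)^k$. By (P2), and by (2) applied to the constant function $1$, induction gives $S_h\ge1-2h\xi$ on that region. Hence
$$T_0S_D(0)=\mu_{\mathbf D}(S_D,0)\ge1-(2D+1)\xi.\tag{5}$$

### 3.2 The SSMOSP algorithm

The algorithm (Figure 2) visits the cells in lexicographic order. The list $\mathrm{In}(v,b)$ holds the summaries that reach node $v$ in cell $b$ from earlier cells. Inside a cell, Dijkstra computations on numerical keys decide which summaries to combine. Only the *active* nodes of the cell take part. For Theorem 1 all nodes are active; Section 3.3 makes a more economical choice. An empty maximum is $0$.

> **Sweep**$(\mathbf B,\mathbf g)$
>
> Set $\mathrm{In}(s,0)=\{S_D\}$. All other lists and all sets $A_v$ are empty. For each cell $b$ that has a non-empty list, in lexicographic order:
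>
> 1. Choose the active nodes of $b$. For each of them set $Z(v)=\mathrm{Combine}(\mathrm{In}(v,b),b)$.
> 2. For each $\mathbf j\in I$, in lexicographic order:
>    - Give each active $v$ a key $K_{\mathbf j}(v)$. It is the maximum of $\mu_{\mathbf j}(X,b)$ over $X\in\mathrm{In}(v,b)$ and of $K_{\mathbf i}(v)$ over $\mathbf i\le\mathbf j$, $\mathbf i\ne\mathbf j$.
>    - Settle the active nodes one by one, always taking an unsettled node $u$ of largest key:
>      - If an edge $e'=(w,u)$ was the last to raise this key, set $Z(u)=\mathrm{Combine}(\{Z(u),Z(w)\cdot e'\},b)$. Otherwise set $Z(u)=\mathrm{Combine}(\{Z(u)\},b)$.
>      - For each edge $e=(u,v)$ with $v$ active and unsettled, raise $K_{\mathbf j}(v)$ to $\rho(e)\sum_{\mathbf i\le\mathbf j}P_{\mathbf j-\mathbf i}(x(e))K_{\mathbf i}(u)$ if this is larger.
> 3. For each active $u$, add $\omega(Z(u),b)$ to $A_u$ unless it is null. For each edge $e=(u,v)$ and each cell $b'\ne b$ in $b+\lfloor x(e)\rfloor+\{0,1\}^k$, add $Z(u)\cdot e$ to $\mathrm{In}(v,b')$.

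*Figure 2: The SSMOSP algorithm for one pair $(\mathbf B,\mathbf g)$.*

We first show that the keys respect all edges and that the summaries attain them.

**Lemma 3** *After Step 2 in cell $b$, the following hold for all $\mathbf j\in I$.*

*(a) For each edge $e=(u,v)$ between active nodes, $K_{\mathbf j}(v)\ge\rho(e)\sum_{\mathbf i\le\mathbf j}P_{\mathbf j-\mathbf i}(x(e))K_{\mathbf i}(u)$.*

*(b) For each active $v$, $\mu_{\mathbf j}(Z(v),b)\ge K_{\mathbf j}(v)-(n|I|+1)\beta$.*

*Proof.* (a) We have $K_{\mathbf i}(u)\le K_{\mathbf j}(u)$ for $\mathbf i\le\mathbf j$, so the right-hand side is at most $K_{\mathbf j}(u)$. Nodes are therefore settled in non-increasing order of key. This proves the inequality if $v$ is settled no later than $u$. Otherwise the algorithm enforces it.

(b) We maintain the following invariant after $t$ settling steps in this cell. For every active $v$ and every $\mathbf i\in I$, the quantity $\mu_{\mathbf i}(Z(v),b)+(t+1)\beta$ is at least $\mu_{\mathbf i}(X,b)$ for all $X\in\mathrm{In}(v,b)$. It is also at least $K_{\mathbf i}(v)$ if $v$ has been settled for $\mathbf i$.

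Lemma 2 gives the invariant for $t=0$ and preserves the existing inequalities at each step. Consider the new inequality when $u$ is settled for $\mathbf j$. If the key still has its initial value, apply Lemma 2 to the old $Z(u)$. If it was raised by $e'=(w,u)$, then $w$ has been settled for all $\mathbf i\le\mathbf j$. Apply the invariant at $w$, then (4), then Lemma 2. There are at most $n|I|$ steps in all. ∎

**Lemma 4** *Let $p$ be a path from $s$ with $\mathbf c(p)\le\mathbf B$ and prefixes $p_0,\dots,p_l$. Let $p_t$ end at $v_t$ and lie in cell $b_t$. Suppose that $v_t$ is active in $b_t$ for all $t<l$.*

*(a) If $l=0$ or $b_{l-1}\ne b_l$, then some $X\in\mathrm{In}(v_l,b_l)$ has $\rho(\omega(X,b_l))\ge\rho(p)$.*

*(b) If $v_l$ is active in $b_l$, then some $q\in A_{v_l}$ has $\mathbf c(q)\le\mathbf c(p)+\mathbf f$ and $\rho(q)\ge\rho(p)$.*

*Proof.* Let $\beta_1=3n|I|\beta$. The choice of $D$ gives $(n+1)\beta_1<\gamma$. Put $y_t=x(p_t)$ and, using the final keys of cell $b_t$,
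$$\Psi_t=\sum_{\mathbf i\in I}P_{\mathbf D-\mathbf i}(b_t-y_t)K_{\mathbf i}(v_t).$$
We show by induction that $\Psi_t\ge\rho(p_t)-(t+1)\beta_1$ whenever $v_t$ is active in $b_t$. For $t\ge1$, let $e$ be the last edge of $p_t$.

Suppose first that $b_{t-1}=b_t$. Then $b_t-y_{t-1}=(b_t-y_t)+x(e)$, so Lemma 3(a) and (P1) give $\Psi_t\ge\rho(e)\Psi_{t-1}$.

Otherwise, we claim that some $X\in\mathrm{In}(v_t,b_t)$ satisfies
$$T_{b_t}X(y_t)\ge\rho(p_t)-(t+1)\beta_1.\tag{6}$$
For $t=0$ this follows from (5). For $t\ge1$, let $Z$ be the final summary of $v_{t-1}$ in cell $b_{t-1}$. Since $b_t\in b_{t-1}+\lfloor x(e)\rfloor+\{0,1\}^k$, the list contains $X=Z\cdot e$. By (2) and Lemma 3(b),
$$T_{b_t}X(y_t)\ge\rho(e)\,TZ(y_{t-1})-\xi\ge\rho(e)\Psi_{t-1}-(n|I|+1)\beta-\xi,$$
which proves (6). The initial keys ensure that $\Psi_t\ge T_{b_t}X(y_t)$, and the induction is complete.

The weights $P_{\mathbf D-\mathbf i}(b_l-y_l)$ sum to at most $1$. In case (a), inequality (6) thus gives a moment of $X$ that is at least $\rho(p)-n\beta_1$. In case (b), the bound on $\Psi_l$ and Lemma 3(b) give a moment of $Z(v_l)$ that is at least $\rho(p)-n\beta_1-(n|I|+1)\beta$.

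In both cases, (3) gives a witness $q$ with $\rho(q)\ge\rho(p)-(n+1)\beta_1$. By (1), $\rho(q)\ge\rho(p)$. Also $x(q)\le b_l+R\le x(p)+1+R$, so $\mathbf c(q)\le\mathbf c(p)+\mathbf f$. ∎

Next we bound the running time.

**Lemma 5** *Apart from choosing the active nodes, Sweep takes time $\tilde O\big(1+\sum(1+\deg v)\big)$, where the sum is over all pairs $(v,b)$ with $v$ active in $b$.*

*Proof.* Such a pair causes $|I|+1$ calls of Combine, at most $|I|\deg v$ key updates, and at most $2^k\deg v$ insertions into lists. Each list entry is passed to at most one call in Step 1. Lemma 2 now gives the bound, if the non-empty lists are kept in a search tree. ∎

Combining these lemmas over all scales gives our first main result.

**Theorem 1** *Let $d\ge2$ be fixed, and let the edge costs be integers in $[0,W]$. Given $s$ and $\boldsymbol\varepsilon\in(0,1]^{d-1}$, a deterministic algorithm computes an $\boldsymbol\varepsilon$-cover for every node in total time*
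$$O\Big(m\,\log^{O(d)}(nW)\prod_{j=1}^{d-1}\frac1{\varepsilon_j}\Big).$$

*Proof.* Let all nodes be active. By Lemma 4, Sweep returns a $(\mathbf B,\mathbf g)$-cover. Run it for each $\mathbf B\in\{1,2,4,\dots,2^{\lceil\log_2(nW)\rceil}\}^k$ with $\mathbf g=\boldsymbol\varepsilon\mathbf B/2$, and output the union of the results.

Given a path $p$, take the least such $\mathbf B\ge\mathbf c(p)$. If $c_j(p)\ge1$, then $g_j\le\varepsilon_jc_j(p)$. If $c_j(p)=0$, then $g_j<1$, so the error in coordinate $j$ is zero by integrality. The union is therefore an $\boldsymbol\varepsilon$-cover.

There are $O(D^k)$ runs, each with $D^{O(k)}\prod_j\varepsilon_j^{-1}$ cells. Every factor hidden in Lemmas 1, 2 and 5 is $D^{O(k)}$. ∎

This bound is tight on sparse graphs, up to the polylogarithmic factor. Given $a_1,\dots,a_l\in\{0,\dots,M-1\}^k$, define their *chain* as follows. It has $l$ consecutive pairs of parallel edges, and the $t$-th pair has cost vectors $(a_t,\,kM-\|a_t\|_1)$ and $(0,\,kM)$. The $d$ costs of every path through the chain sum to $lkM$.

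Let $M$ be a power of two, use the vectors $2^r\mathbf u_j$ with $1\le 2^r<M$, and put $\varepsilon=1/M$. By integrality, a path through the chain is covered only by one with the same costs. A cover for the last node therefore has $M^k$ members. For $n\ge4k\log_2M$, attach the remaining nodes to the last node by zero-cost edges. Then $m=O(n)$, and the covers have total size $\Omega(n\,\varepsilon^{-(d-1)})$.

### 3.3 Extensions

We now make the running time output-sensitive. The idea is to skip a walk when a known walk is much better in some coordinate $i$ and only slightly worse in the others. The gain in coordinate $i$ pays for handling all continuations in a recursive call that is coarser in that coordinate.

Let $\Lambda\ge(3H)^{2k}$ be an integer, to be fixed later. Let $\mathbf f^{(i)}$ be $\mathbf f$ with its $i$-th coordinate multiplied by $\Lambda$, and let $J=\{i:\Lambda g_i\le2B_i\}$. Procedure **Cover**$(\mathbf B,\mathbf g)$ has three steps.

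1. For each $i\in J$, compute $A^{(i)}=\mathrm{Cover}(3\mathbf B,\mathbf f^{(i)})$.
2. Run Sweep$(\mathbf B,\mathbf g)$, choosing the active nodes as described below.
3. Return the union of all the computed sets at each node.

Termination is shown in the proof of Theorem 2. Until then we assume, inductively, that each $A^{(i)}$ is a $(3\mathbf B,\mathbf f^{(i)})$-cover.

**Thresholds.** Fix a cell $b$. For $0\le N\le H$, let $\tau_N(v)$ be the largest reward of a walk $a\in A_v^{(i)}$, over all $i\in J$, such that
$$\mathbf c(a)\le\boldsymbol\sigma b-\Lambda g_i\mathbf u_i+N\mathbf f^{(i)}.\tag{7}$$
The thresholds are non-decreasing in $N$. After near-linear preprocessing, range trees [4] return any of them in $\tilde O(1)$ time.

The right-hand side of (7) is at most $\boldsymbol\sigma b+\mathbf g\le3\mathbf B$. Let $\pi$ be a $u$-$v$ walk with $\mathbf c(\pi)\le\mathbf f$, and let $N+2\le H$. Appending $\pi$ to the walk that defines $\tau_N(u)$, and then using the cover $A^{(i)}$, shows that
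$$\tau_{N+2}(v)\ge\rho(\pi)\,\tau_N(u).\tag{8}$$

**Choosing the active nodes.** For an edge or walk $\pi$, let $\chi(\pi)=\|x(\pi)\|_1/k$. Let $r(v)$ be the largest reward of $\omega(X,b)$ over $X\in\mathrm{In}(v,b)$. Set $U_{-1}=r$ and $\bar U_{-1}=0$, and perform rounds $N=0,\dots,D$.

Round $N$ starts with $U_N=U_{N-1}$ and repeatedly settles an unsettled node $u$ of largest positive value $U_N(u)$. If $U_N(u)>\tau_{4N+4}(u)+\xi$, then $u$ is *opened*. In that case, for each edge $e=(u,v)$ with $\chi(e)\le1$, we raise $U_N(v)$ to
$$\rho(e)\big[(1-\chi(e))\,U_N(u)+\chi(e)\,\bar U_{N-1}(u)\big]\tag{9}$$
if this is larger. After the round we put $\bar U_N=\max(U_N,\tau_{4N+6})$, which is evaluated only on demand. A node is *active* in $b$ if it is opened in some round.

An opened node has $\bar U_{N-1}(u)\le U_N(u)$. So (9) is at most $U_N(u)$, and settled values never change. The procedure touches only nodes with non-empty lists and out-neighbours of active nodes. Its total cost is therefore within the bound of Lemma 5.

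**Lemma 6** *Cover returns a $(\mathbf B,\mathbf g)$-cover.*

*Proof.* Let $p$ be a path with $\mathbf c(p)\le\mathbf B$, and use the notation of Lemma 4. Thresholds at $v_t$ refer to cell $b_t$.

Suppose first that $\rho(p_t)\le\tau_{4D+4}(v_t)$ for some $t$. Replace $p_t$ by the walk of $A^{(i)}$ that defines this threshold. This gives a walk $p'$ with $\rho(p')\ge\rho(p)$. Since $\boldsymbol\sigma b_t\le\mathbf c(p_t)+\mathbf f$,
$$\mathbf c(p')\le\mathbf c(p)-\Lambda g_i\mathbf u_i+(4D+5)\mathbf f^{(i)}.$$
Thus $\mathbf c(p')+\mathbf f^{(i)}\le\mathbf c(p)+\mathbf g\le3\mathbf B$, and the member of $A^{(i)}$ that covers $p'$ also covers $p$.

Otherwise, (1) gives $\rho(p_t)\ge\tau_{4D+4}(v_t)+\gamma$ for all $t$. We show that every $v_t$ is active in $b_t$; Lemma 4(b) then completes the proof. We use induction over the cells that $p$ visits. Let $p_{t_0},\dots,p_{t_1}$ be the prefixes in the current cell. By Lemma 4(a), $r(v_{t_0})\ge\rho(p_{t_0})$.

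The part of $p$ from $v_{t_0}$ to $v_{t_1}$ has $x\le1$, and hence $\chi\le1$ and $\mathbf c\le\mathbf f$. Mark each of its edges $e$ independently with probability $\chi(e)$. Let $C_t$ count the marks between $v_{t_0}$ and $v_t$, and put $w_N(t)=\rho(p_t)\Pr[C_t\le N]$. For the edge $e$ from $v_t$ to $v_{t+1}$,
$$w_N(t+1)=\rho(e)\big[(1-\chi(e))\,w_N(t)+\chi(e)\,w_{N-1}(t)\big].$$
We claim the following for all $t_0\le t\le t_1$.

- (A$_N$) If $v_{t_0},\dots,v_{t-1}$ are opened in round $N$, then $U_N(v_t)\ge w_N(t)-N\xi$.
- (B$_N$) $\bar U_N(v_t)\ge w_N(t)-(N+1)\xi$.

Claim (B$_{-1}$) is trivial. Claim (A$_N$) follows from (B$_{N-1}$) and (9), by induction on $t$.

For (B$_N$), let $v_t$ be the first of these nodes that is not opened in round $N$. Claim (A$_N$) handles all nodes up to $v_t$, or all nodes if there is no such $v_t$. It also gives $w_N(t)\le\tau_{4N+4}(v_t)+(N+1)\xi$. For $t'>t$, let $\pi$ be the part of $p$ from $v_t$ to $v_{t'}$. By (8),
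$$w_N(t')\le\rho(\pi)\,w_N(t)\le\tau_{4N+6}(v_{t'})+(N+1)\xi,$$
which proves (B$_N$).

Finally, $\Pr[C_t>D]\le1/(D+1)!\le\xi$. So if the nodes before $v_t$ are opened in round $D$, then (A$_D$) gives
$$U_D(v_t)\ge\rho(p_t)-(D+1)\xi>\tau_{4D+4}(v_t)+\xi.$$
Hence $v_{t_0},\dots,v_{t_1}$ are all opened. ∎

The next lemma charges every active cell to a member of an optimal cover.

**Lemma 7** *If $0<\boldsymbol\varepsilon'\le\mathbf f/(2\mathbf B)$, then each node $v$ is active in $\tilde O(\Lambda^k\,\mathrm{OPT}_{\boldsymbol\varepsilon'}(v))$ cells.*

*Proof.* Fix a cell $b$. For real $z$, let $\phi_N(v,z)$ be the maximum of $\rho(\pi)\max\{r(u),\tau_{4N+2}(u)\}$ over all nodes $u$ and all $u$-$v$ walks $\pi$ with $\chi(\pi)\le z$. We claim that, at all times,
$$U_N(v)\le\phi_N(v,z)+2^N\exp(-z/2)\qquad\text{for all }v,z.\tag{10}$$

We use induction on $N$ and on the updates within a round. All values are at most $1$, which settles the case $z<0$. For the initial values, (10) follows from the previous round, or from the empty walk when $N=0$. The previous round and the empty walk also give
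$$\bar U_{N-1}(v)\le\phi_N(v,z)+2^{N-1}\exp(-z/2).$$
Apply both bounds at $(u,z-\chi(e))$. They show that the value (9) is at most
$$\phi_N(v,z)+2^N\exp(-z/2)\,(1-\chi(e)/2)\exp(\chi(e)/2).$$
The last two factors have product at most $1$, which proves (10).

Now let $v$ be opened in round $N$. Since $2^D\exp(-L/2)\le\xi$, (10) gives $\phi_N(v,L)>\tau_{4N+4}(v)$. A walk $\pi$ with $\chi(\pi)\le L$ has $x(\pi)\le kL$, and so $\mathbf c(\pi)\le\mathbf f$. By (8), the maximum defining $\phi_N(v,L)$ must therefore come from a term $\rho(\pi)r(u)$. Append $\pi$ to the witness that defines $r(u)$. By (3), we obtain an $s$-$v$ walk $q$ with
$$\rho(q)>\tau_4(v),\qquad \mathbf c(q)\le\boldsymbol\sigma(b+R+kL)=\boldsymbol\sigma b+\mathbf f\le2\mathbf B.$$

Fix a smallest $\boldsymbol\varepsilon'$-cover for $v$. It contains a walk $a$ with $\rho(a)\ge\rho(q)$ and $\mathbf c(a)\le\boldsymbol\sigma b+2\mathbf f$. Suppose that $c_i(a)\le\sigma_ib_i-\Lambda g_i$ for some $i$. Then $i\in J$, and $a$ satisfies the inequality in (7) with $N=2$. Its representative in $A_v^{(i)}$ gives $\tau_3(v)\ge\rho(q)>\tau_4(v)$, a contradiction. Therefore
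$$\mathbf c(a)-2\mathbf f\le\boldsymbol\sigma b\le\mathbf c(a)+\Lambda\mathbf g.$$
Since $\mathbf g/\boldsymbol\sigma=H(R+kL)$, each $a$ satisfies this for only $\tilde O(\Lambda^k)$ cells $b$. ∎

We can now prove our second main result. Recall that $\mathcal N_{\boldsymbol\varepsilon}=\sum_v(1+\deg v)\,\mathrm{OPT}_{\boldsymbol\varepsilon}(v)$.

**Theorem 2** *Let $d\ge2$ and $\eta\in(0,1]$ be fixed, and let the edge costs be integers in $[0,W]$. Given $s$ and $\boldsymbol\varepsilon\in(0,1]^{d-1}$, a deterministic algorithm computes an $\boldsymbol\varepsilon$-cover for every node in total time*
$$\tilde O\big(\varepsilon_{\min}^{-\eta}\;\mathcal N_{\boldsymbol\varepsilon/\lambda}\big),$$
*where $\varepsilon_{\min}=\min_j\varepsilon_j$ and $\lambda=O(\log^{O(d^2/\eta)}(nW))$. For $d=2$, time $\tilde O(\mathcal N_\varepsilon)$ suffices.*

*Proof.* Use Cover in place of Sweep in the proof of Theorem 1, with
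$$\Lambda=\max\big\{(3H)^{2k},\ \lceil(2/\varepsilon_{\min})^{\eta/k}\rceil\big\}.$$
Consider the ratios $\kappa_j=B_j/g_j$, which start at $2/\varepsilon_j$. The recursive call for $i$ multiplies all of them by $3H$ and then divides $\kappa_i$ by $\Lambda$. As $i\in J$, all ratios remain at least $1$. Their product falls by a factor of at least $\sqrt\Lambda$. Hence the recursion has depth at most $2k^2/\eta$, and each top-level call leads to $O(1)$ calls. Lemma 6 gives correctness.

Put $\lambda=4H(3H)^{2k^2/\eta}$. Every call has $f_j/(2B_j)=1/(2H\kappa_j)\ge\varepsilon_j/\lambda$. By Lemmas 5 and 7, its sweep takes time $\tilde O(\Lambda^k\mathcal N_{\boldsymbol\varepsilon/\lambda})$. This also bounds the size of its output, and hence the time for building the range trees. Since $\Lambda^k=\tilde O(\varepsilon_{\min}^{-\eta})$, the first bound follows.

For $d=2$, take $\Lambda=(3H)^2$ instead. The calls form a chain of length $O(\log(nW))$, along which $\kappa_1$ decreases. So the time is $\tilde O(\mathcal N_{\varepsilon/\lambda})$ with $\lambda=4H$.

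It remains to show that $\mathrm{OPT}_{\varepsilon/\lambda}(v)\le\lambda\,\mathrm{OPT}_\varepsilon(v)$ for $d=2$ and every integer $\lambda\ge1$. If $a$ covers a Pareto-optimal path $p$, then $c_1(p)\le c_1(a)\le(1+\varepsilon)c_1(p)$. The first costs of the Pareto-optimal paths thus lie in $\mathrm{OPT}_\varepsilon(v)$ intervals of ratio $1+\varepsilon$. Split each of them into $\lambda$ intervals of ratio at most $1+\varepsilon/\lambda$. Keeping one path of least $c_2$ from each gives an $\varepsilon/\lambda$-cover. ∎

## 4 Applications

We keep the assumptions that $d$ is fixed and that costs are integers in $[0,W]$.

### 4.1 Multiple Constrained (Optimal) Paths

In the multiple constrained optimal path problem (MCOP), we are given integer bounds $b_1,\dots,b_k\in[0,nW]$. We seek an $s$-$t$ path of least $c_d$ subject to $c_j\le b_j$ for all $j\le k$. In the multiple constrained path problem (MCP), there is also a bound $b_d$, and any path within all $d$ bounds will do.

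**Corollary 1** *In time $\tilde O(m\prod_j\varepsilon_j^{-1})$ we can find, for every target $t$ for which MCOP is feasible, an $s$-$t$ walk with $c_j\le(1+\varepsilon_j)b_j$ for all $j\le k$ and with $c_d$ at most the optimum. In particular, $c_d\le b_d$ whenever MCP is feasible.*

*Proof.* Run Sweep with $B_j=\max(b_j,1)$, $\mathbf g=\boldsymbol\varepsilon\mathbf B/2$ and all nodes active. Among the walks of $A_t$ within the relaxed bounds, return one of least $c_d$. Lemmas 4 and 5 give the claim. ∎

For a single target, the size of the output no longer explains the exponent $d-1$. We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Under SETH, for every $\zeta>0$ there is a $\delta>0$ such that Subset Sum with $l$ numbers and target $F$ cannot be solved in time $O(F^{1-\zeta}2^{\delta l})$.

**Theorem 3** *Assume SETH, and fix $d\ge2$ and $\zeta\in(0,1)$. No algorithm with running time $\mathrm{poly}(m,\log W)\cdot\varepsilon^{-(d-1-\zeta)}$ finds, for every feasible MCP instance, a path within $1+\varepsilon$ times all $d$ bounds.*

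*Proof.* Take a Subset Sum instance with all numbers at most $F$. Write the numbers with $k$ digits in base $M=\lceil(F+1)^{1/k}\rceil$, and build the chain of their digit vectors (Section 3.2).

If a subset sums to $F$, then the sum $z$ of its digit vectors is determined by the $k-1$ carries, each of which is less than $l$. This gives at most $l^{k-1}$ candidates $z\in[0,lM]^k$, each with $\sum_jz_jM^{j-1}=F$. For each candidate, run the algorithm with bounds $(z,\,lkM-\|z\|_1)$ and $\varepsilon=1/(2lkM)$.

By integrality, a path within the relaxed bounds is within the original bounds. Its $d$ costs sum to $lkM$, so its first $k$ costs equal $z$, and it describes a subset with sum $F$. This decides Subset Sum in time $\mathrm{poly}(l,\log F)\,F^{1-\zeta/k}$, contradicting [1]. ∎

### 4.2 Non-Additive Shortest Paths

Let $\mathcal U$ be a non-negative, non-decreasing function of the $d$ costs that can be evaluated in constant time. Suppose that, for some $\Delta\ge1$,
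$$\mathcal U(\alpha x_1,\dots,\alpha x_{d-1},x_d)\le\alpha^\Delta\,\mathcal U(x_1,\dots,x_d)\qquad\text{for all }\alpha\ge1.$$
The functions treated in [12, Theorem 2] have this property, and the reduction below is the one used there.

**Corollary 2** *For $\varepsilon\in(0,1]$, an $s$-$t$ walk whose $\mathcal U$-value is within a factor $1+\varepsilon$ of the minimum can be found in time $\tilde O(m(\Delta/\varepsilon)^{d-1})$.*

*Proof.* Apply Theorem 1 with all $\varepsilon_j=\varepsilon/(2\Delta)$, and return the member of the cover for $t$ with the least $\mathcal U$-value. The member that covers an optimal path is within a factor $(1+\varepsilon/(2\Delta))^\Delta\le\exp(\varepsilon/2)\le1+\varepsilon$ of the minimum. ∎
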